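# Nonlinear spectral density estimation: near-minimax fitting of the correlogram for every solid class and every norm

Claude

*Autonomous unpublished manuscript*

**Abstract**

Thresholding the correlogram is meant to imitate an oracle that knows which autocovariances vanish. We determine, up to logarithmic factors, how well any estimator can do. Consider a compact class of autocorrelation sequences on lags up to $n/2$ that is solid, i.e., closed under shrinking entries and changing their signs. For every such class and every seminorm loss, the minimax risk for Gaussian series equals a modulus of continuity, up to powers of $\log n$. It is attained, to the same accuracy, by fitting the correlogram in a suitable seminorm, which depends on the class and the loss. The upper bound extends to Lipschitz functions of Gaussian innovations. As an application we find the $L_p$ rates for spectral densities with $s$ nonzero autocovariances. For $s\le\sqrt n$, the oracle rate is attainable up to logarithmic factors when $p\le4$, and an explicit further factor is unavoidable when $p>4$.

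**Key words:** Correlogram, Lacunary series, Minimax risk, Modulus of continuity, Sparsity, Thresholding.

## 1 Introduction

The classical estimators of a spectral density multiply the sample autocovariances by a fixed lag-window. They are designed for autocovariances that decay, and in that setting their optimality is well understood; see Politis and Romano (1995) and Cai, Ren and Zhou (2013).

Paparoditis and Politis (2012) pointed out that a fixed window wastes variance when the autocovariance sequence has gaps. They proposed to threshold the correlogram, with the aim of approximating an oracle that knows where the gaps are. Xiao and Wu (2012) studied the same device for autocovariance matrices. Both papers bound the error of thresholding under decay conditions. They leave open what can actually be gained from prior knowledge about gaps, and by which use of the correlogram.

For wavelets the corresponding question has a general answer. Thresholding is nearly minimax when both the class and the loss depend monotonically on the absolute values of the coefficients; see Donoho, Johnstone, Kerkyacharian and Picard (1995). Sparsity and decay conditions on autocovariances are of this kind, but most spectral losses are not. The supremum norm, the $L_p$ norms with $p\ne2$, the error in the long-run variance and the operator norm of the autocovariance matrix all depend on signs.

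Other general results, obtained mainly for Gaussian means, restrict either the class or the loss:

- For a linear functional on a convex class, the risk is a modulus of continuity (Donoho, 1994).
- Cai and Low (2004) and Juditsky and Nemirovski (2018) treat unions of $M$ convex classes. They lose a factor $\sqrt{\log M}$, which for sparse classes is a power of the sparsity.
- Sharp rates for linear functionals on particular sparse classes are due to Collier, Comminges and Tsybakov (2017) and Xie and Huang (2025).
- For Euclidean loss, the risk is governed by metric entropy (Yang and Barron, 1999; Neykov, 2023).
- The polyhedral estimates of Juditsky and Nemirovski (2020) fit the data in a designed norm, and are nearly minimax for certain convex classes and certain losses. Our estimator has the same form.

In this paper we show that fitting the correlogram in a designed seminorm is minimax, up to logarithmic factors, for **every compact solid class and every seminorm loss**, on lags up to $n/2$. Neither convexity nor smoothness is required. The main work is the lower bound, since the difficult configurations must be found in a class about which only solidity is known.

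The theorem also settles the oracle question for $s\le\sqrt n$ nonzero autocovariances. Up to logarithmic factors, the oracle can be matched in $L_p$ for $p\le4$, and in general it cannot be matched for $p>4$. Thresholding above the noise level already fails to match it for $p>2$.

Section 2 states the results. Section 3 discusses practical issues and limitations. The proofs are in the Appendix.

## 2 Spectral density estimation

Let $X_1,\dots,X_n$, $n\ge8$, be observations from a stationary series with unknown mean and autocovariance $\gamma(\cdot)$. Fix $1\le d\le n/2$. The parameter is $\theta=(\gamma(1),\dots,\gamma(d))$, and the correlogram $\hat\gamma\in\mathbb R^d$ has entries
$$\hat\gamma(k)=\frac1{n-k}\sum_{t=1}^{n-k}(X_t-\bar X_n)(X_{t+k}-\bar X_n).$$

We write $|x|$, $|x|_1$ and $|x|_\infty$ for the Euclidean, $\ell_1$ and maximum norms. The notation $x\prec y$ means that $|x_k|\le|y_k|$ for all $k$. The vector $Z$ is standard normal in $\mathbb R^d$, and $c,C$ are positive absolute constants that may change from line to line. Put
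$$\ell=\log n,\qquad \kappa_n=(1+d\ell/n)^{1/2},\qquad F_x(w)=\sum_{k=1}^dx_k\cos kw .$$
The factor $\kappa_n$ is bounded if $d\le n/\log n$, and is always at most $C\sqrt\ell$.

### 2.1 Solid classes and the minimax risk

A *solid class* is a nonempty compact set $\Theta\subset\mathbb R^d$ such that $x\prec\theta\in\Theta$ implies $x\in\Theta$. Bounds on the decay of the autocovariances are solid constraints. So are bounds on the number of nonzero lags, and the requirement that these lags fit inside some member of an arbitrary family of sets.

With unit variance and no correlation beyond lag $d$, the spectral density is $f_\theta=(1+2F_\theta)/(2\pi)$. It is nonnegative throughout a solid class exactly when
$$|\theta|_1\le1/2\quad\text{for all }\theta\in\Theta. \tag{1}$$
Under (1), let $P_\theta$ be the law of $n$ observations from the centered Gaussian series with density $f_\theta$.

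The loss is an arbitrary seminorm $\|\cdot\|$ on $\mathbb R^d$. Every seminorm of $f_{\hat\theta}-f_\theta$, or of the difference of the two autocovariance matrices, has this form. The minimax risk is
$$R_n(\Theta)=\inf_{\hat\theta}\ \sup_{\theta\in\Theta}\big(E_\theta\|\hat\theta-\theta\|^2\big)^{1/2},$$
where the infimum is over all estimators based on $X_1,\dots,X_n$.

Our upper bounds hold for a wider family of series.

**Assumption L.** $(X_1,\dots,X_n)=\Psi(\varepsilon)$, where $\varepsilon$ is a finite or infinite sequence of independent standard normal variables, and $\Psi$ is $K$-Lipschitz for the Euclidean norms.

This holds for Gaussian series with $2\pi f\le K^2$, and so for $P_\theta$ with $K^2=2$. By Young's inequality it also holds for $X_t=G(\varepsilon_t,\varepsilon_{t-1},\dots)$ whenever $|G(x)-G(y)|\le\sum_jc_j|x_j-y_j|$ with $\sum_jc_j\le K$. No rate of decay is imposed on the $c_j$.

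### 2.2 Nonlinear estimation: fitting the correlogram in a test norm

Call a seminorm $N$ on $\mathbb R^d$ a *test norm* if $EN(Z)\le1$. Define
$$\hat\theta_N\in\arg\min_{\theta\in\Theta}N(\hat\gamma-\theta), \tag{2}$$
using any measurable choice of minimizer.

Thresholding is a special case. If $N$ is proportional to $|\cdot|_\infty$, one solution of (2) is the soft-thresholded correlogram, with the smallest threshold that brings it into $\Theta$. If instead $N(x)$ is proportional to $\sup_w|\sum_k\lambda_kx_k\cos kw|$, then (2) fits the class to a lag-window estimate.

The relevant modulus of continuity, and its best value, are
$$\omega_n(\Theta,N)=\sup\{\|\theta-\theta'\|:\ \theta,\theta'\in\Theta,\ N(\theta-\theta')\le n^{-1/2}\},\qquad \psi_n(\Theta)=\inf_N\omega_n(\Theta,N).$$
The infimum is over all test norms.

**Theorem 2.1** *Let $\Theta$ be a solid class and $N$ a test norm. For every stationary series satisfying Assumption L with $\theta\in\Theta$,*
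$$\big(E\|\hat\theta_N-\theta\|^2\big)^{1/2}\le C(1+K^2\kappa_n)\,\omega_n(\Theta,N).$$

Our main result is that no other method can do substantially better.

**Theorem 2.2** *For every solid class satisfying (1) and every seminorm loss,*
$$\frac{c\,\psi_n(\Theta)}{(\log n)^{5/2}}\ \le\ R_n(\Theta)\ \le\ C\kappa_n\,\psi_n(\Theta). \tag{3}$$
*For the loss $\|x\|=\sup_w|F_x(w)|$, the exponent $5/2$ can be replaced by $1/2$.*

The constants depend on neither the class nor the loss. Thus, for a suitable $N$, the estimator (2) is always within a factor $C(\log n)^3$ of minimax. In the supremum norm with $d\le n/\log n$, the factor is $C\sqrt{\log n}$.

The proof gives the following stronger form of the lower bound.

**Theorem 2.3** *If $\Theta_1,\Theta_2$ are solid classes satisfying (1), then for every seminorm loss*
$$\psi_n(\Theta_1+\Theta_2)\le C(\log n)^{5/2}\max\{R_n(\Theta_1),R_n(\Theta_2)\}.$$

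**Remark 2.1** Autocovariances add when independent series are added. By Theorems 2.1 and 2.3, the spectrum of a sum of two independent Gaussian components from solid classes can be estimated about as well as that of the harder component observed alone. A short-memory series plus a lacunary seasonal one is an example.

**Remark 2.2** The bounds (3) also hold in the sequence model $Y=\theta+n^{-1/2}Z$; see the end of the proof of Lemma 4.4. The two minimax risks therefore agree up to logarithmic factors on every solid class satisfying (1). By comparison, the asymptotic equivalence theorem of Golubev, Nussbaum and Zhou (2010) has a stronger conclusion but requires smoothness.

**Remark 2.3** Solidity cannot be omitted. In the sequence model, take the loss $|x_1|$ and the class of vectors $t\zeta$ with $0\le t\le n^{-1/2}$, $\zeta\in\{\pm1\}^d$ and $\zeta_1=1$. The statistic $|Y|^2$ estimates $t$ with error $O(d^{-1/4}n^{-1/2})$. But every test norm has $N(\zeta)\le\sqrt{\pi/2}$ for some such $\zeta$, so $\psi_n\ge cn^{-1/2}$.

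### 2.3 Nonlinear estimation: sparse autocovariances and the oracle

For $1\le s\le d$, let $\Theta^s$ consist of the vectors with $|\theta|_1\le1/2$ and at most $s$ nonzero entries. Take the loss $\|F_x\|_p$, computed with normalized Lebesgue measure on $[0,\pi]$. Put
$$s_*=\min(s,\lfloor\sqrt n\rfloor),\qquad b=\min(s_*,\lfloor d/s_*\rfloor),\qquad r_p=\sqrt{\frac{s_*}n}\ b^{(1/2-2/p)^+}.$$

**Theorem 2.4** *There is an explicit test norm $N^*$, depending only on $n$ and $d$, such that for all $1\le s\le d$ and $1\le p\le\infty$,*
$$\omega_n(\Theta^s,N^*)\le C(\log n)\,r_p\qquad\text{and}\qquad R_n(\Theta^s)\ge c(\log n)^{-5/2}\,r_p .$$
*Hence $r_p$ is the minimax rate up to logarithmic factors, and for each $s$ one estimator attains it for all $p$.*

**Remark 2.4** Let $s\le\sqrt n$. An oracle that knows the set $S$ of nonzero lags can keep just those entries of $\hat\gamma$. Its error is at most $C\kappa_n\sqrt{s\ell/n}$ in every $L_p$. This follows from Lemma 4.1, applied to a multiple of $\sup_w|\sum_{k\in S}x_k\cos kw|$. Theorem 2.4 says that, logarithms aside, this rate is attainable without the oracle for $p\le4$. For $p>4$, not knowing $S$ costs the factor $b^{1/2-2/p}$.

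**Remark 2.5** Consider thresholding at a level $T\le1/s$, and let $\gamma(1)=\dots=\gamma(s)=T/2$ be the only nonzero entries of $\theta$. If $T>2|\hat\gamma-\theta|_\infty$, every entry is deleted, and the $L_p$ error is at least $cTs^{1-1/p}$. For $s\le\sqrt d$, omitting logarithms and the common factor $n^{-1/2}$, the comparison is as follows.

| | Oracle | Minimax | Thresholding, at least |
|---|---|---|---|
| $2\le p\le4$ | $s^{1/2}$ | $s^{1/2}$ | $s^{1-1/p}$ |
| $4\le p\le\infty$ | $s^{1/2}$ | $s^{1-2/p}$ | $s^{1-1/p}$ |

**Remark 2.6** For $s=d=\lfloor n/2\rfloor$, the only constraint on the first $d$ lags is (1). The rate is then $n^{-1/\max(p,4)}$, up to logarithmic factors.

## 3 Practical issues and limitations

### 3.1 Positivity and tuning

Since $\hat\theta_N\in\Theta$, condition (1) makes $f_{\hat\theta_N}$ nonnegative. Also, (2) is unchanged when $N$ is multiplied by a constant. It therefore needs no threshold constant and no knowledge of $K$.

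The theorems concern lags $1,\dots,d$. An unknown variance can be estimated separately at the root-$n$ rate. Autocovariances beyond lag $d$ are allowed in Theorem 2.1, and omitting them adds at most $\pi^{-1}\sum_{k>d}|\gamma(k)|$ to the error in any $L_p$.

### 3.2 What is not claimed

The estimator requires the class to be specified. In general a good test norm is obtained by a duality argument, and we make no claim that it, or the minimizer in (2), can be computed efficiently. Assumption L excludes the heavy-tailed series allowed by Paparoditis and Politis (2012). We do not know the best powers of $\log n$ in (3).

## 4 Appendix: Technical proofs

We repeatedly use a consequence of Bernstein's inequality for trigonometric polynomials:

**(G)** The supremum of the norm of a trigonometric polynomial of degree at most $d$, with values in a Euclidean space, is at most twice its maximum over $7d$ equally spaced points.

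### 4.1 Proof of Theorem 2.1

**Lemma 4.1** *Under Assumption L, every test norm satisfies $\big(EN(\hat\gamma-\theta)^2\big)^{1/2}\le CK^2\kappa_nn^{-1/2}$.*

**Proof.** The seminorm $N$ is a supremum of linear forms $\langle a,\cdot\rangle$ with $E|\langle a,Z\rangle|\le1$. Hence $N(x)\le2|x|$. The Gaussian Poincaré inequality gives $EN(Z)^2\le5$, and also $\operatorname{Var}(\sum_tb_tX_t)\le K^2|b|^2$. Expanding the terms involving $\bar X_n$, we get $|E\hat\gamma(k)-\gamma(k)|\le CK^2/n$. So $N(E\hat\gamma-\theta)\le CK^2n^{-1/2}$.

To bound $\hat\gamma-E\hat\gamma$, we may take $\varepsilon$ finite-dimensional. Indeed, the conditional expectations of $\Psi(\varepsilon)$ given finitely many coordinates are $K$-Lipschitz and converge in $L_4$.

Put $Y_t=X_t-\bar X_n$ for $1\le t\le n$, and $Y_t=0$ otherwise. Let
$$S(w)^2=\sum_{j\ge0}\Big|\sum_{t=1}^dY_{jd+t}e^{itw}\Big|^2,\qquad S_*=\sup_wS(w).$$
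Then $ES(w)^2\le K^2n$, and $S(w)$ is a $K\sqrt d$-Lipschitz function of $\varepsilon$. Gaussian concentration and (G) give $ES_*^2\le CK^2n\kappa_n^2$.

Suppose $a$ is supported on $d$ consecutive integers. At any position, at most two of its convolutions with the length-$d$ blocks of $Y$ are nonzero. Parseval's identity therefore gives $|a*Y|^2\le2|a|^2S_*^2$. Since $n-k\ge n/2$, the gradient of $\langle a,\hat\gamma\rangle$ with respect to $\varepsilon$ has length at most $CKS_*|a|/n$.

The Maurey–Pisier inequality (Pisier, 1986) states that, for convex $\Phi$ and locally Lipschitz integrable $H$,
$$E\Phi\big(H(\varepsilon)-EH(\varepsilon)\big)\le E\Phi\big(\tfrac\pi2DH(\varepsilon)\varepsilon'\big),$$
where $\varepsilon'$ is an independent copy of $\varepsilon$. Take $H=\hat\gamma$ and $\Phi=N^2$. Given $\varepsilon$, the vector $DH(\varepsilon)\varepsilon'$ is centered Gaussian with covariance at most $(CKS_*/n)^2I$. Thus $EN(\hat\gamma-E\hat\gamma)^2\le CK^2ES_*^2/n^2$. □

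By (2), $N(\hat\theta_N-\theta)\le2N(\hat\gamma-\theta)$. The class is closed under multiplication by numbers in $[0,1]$, so
$$\|\hat\theta_N-\theta\|\le\omega_n(\Theta,N)\max\{1,\,2\sqrt n\,N(\hat\gamma-\theta)\}.$$
Lemma 4.1 now proves Theorem 2.1, and with it the upper bound in (3). □

### 4.2 Three lemmas on subgaussian vectors

A random vector $x$ is *$v$-subgaussian* if $Ee^{\langle a,x-Ex\rangle}\le e^{v|a|^2/2}$ for all $a$. It has *constant signs* if each coordinate is either almost surely nonnegative or almost surely nonpositive. A *weight* is a random variable $Q\ge0$ with $EQ=1$.

By the variational formula for entropy, $x$ is $v$-subgaussian if and only if
$$|E(Qx)-Ex|^2\le2v\,E(Q\log Q)\quad\text{for all weights }Q. \tag{4}$$
With $I$ denoting mutual information, this implies
$$E|E(x\mid T)-Ex|^2\le2v\,I(x;T). \tag{5}$$

Apart from Gaussian variables and series, all random objects below take finitely many values. A variable is *generated from* $W$ if it is a function of $W$ and fresh independent randomness.

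The plan is as follows. If $\psi_n$ is large, there is a subgaussian vector in the rescaled difference class with large loss. An accurate estimator lets us repeatedly halve the information needed to account for that loss. After logarithmically many steps too little information remains, so the loss cannot have been large.

The first lemma is a decomposition of small entropy, in the spirit of Eldan (2020).

**Lemma 4.2** *Let $x$ be $v$-subgaussian, and let $J$ be any random variable. There is $T=(J,U)$, with $U$ generated from $(x,J)$, such that $x$ is $2v$-subgaussian given $T$. Moreover $I(W;T)\le2I(W;J)$ for every previously defined $W$ that determines $x$.*

**Proof.** Choose $U$ to maximize
$$\Phi(T)=E|E(x\mid T)-Ex|^2-4vI(x;T).$$
For each value of $J$, this amounts to writing a law on a finite set as a mixture so as to maximize the average of a continuous function of the components. By compactness and Carathéodory's theorem, a finite optimal mixture exists.

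By (5),
$$-4vI(x;J)\le\Phi(J)\le\Phi(T)\le-2vI(x;T).$$
Hence $I(x;U\mid J)\le I(x;J)$, and $I(W;T)=I(W;J)+I(x;U\mid J)\le2I(W;J)$.

Let $\nu$ be a conditional law of $x$ given $T$, and let $Q$ be a weight under $\nu$. For small $\eta>0$, split $\nu$ into the parts $\eta Q\nu$ and $(1-\eta Q)\nu$. This changes $\Phi$ by a fixed positive multiple of
$$\eta\big\{|E_\nu(Qx)-E_\nu x|^2-4vE_\nu(Q\log Q)\big\}+O(\eta^2).$$
By maximality the expression in braces is nonpositive. This is (4) with $2v$ in place of $v$. □

The next lemma removes sign changes while keeping the mean, and it stays within any solid class. We use the comparison theorem of Talagrand (1987); see Vershynin (2018, Section 8.6). Let $(S_t)$ and $(G_t)$ be centered processes on a finite set, with $G$ Gaussian, and suppose that each $S_t-S_{t'}$ is $E(G_t-G_{t'})^2$-subgaussian. Then $E\max_tS_t\le C_0E\max_tG_t$, for an absolute constant $C_0$. The tensorization in the proof follows an idea of J. Liu, as presented by van Handel (2025).

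**Lemma 4.3** *Let $x$ be $v$-subgaussian with mean $m$. There is a function $g$ of $x$ such that $g\prec x$, $g$ has constant signs, $Eg=m$, and $g$ is $C_0^2v$-subgaussian.*

**Proof.** By scaling and reflecting coordinates, assume that $v=1$ and $m\ge0$. Let $\Omega$ be the range of $x$, and work in the space of functions $\Omega\to\mathbb R^d$. Let $\mathcal B=\{g:0\le g\le x^+\}$. Let $\mathcal C$ be the closure of the set of functions $E(Z\mid x)$, over all couplings of $x$ and $Z$.

Both sets are convex and compact. By Jensen's inequality, the elements of $\mathcal C$ are centered and 1-subgaussian. It suffices to show that $\mathcal B$ meets $m+C_0\mathcal C$.

If it does not, strict separation gives $y:\Omega\to\mathbb R^d$ with
$$-E\langle y^-,x^+\rangle=\min_{g\in\mathcal B}E\langle y,g\rangle>E\langle y,m\rangle+C_0\Gamma,$$
where $\Gamma$ is the supremum of $E\langle y,Z\rangle$ over couplings. Since $x\le x^+$ and $m\ge0$, it follows that
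$$E\langle y^-,m-x\rangle>C_0\Gamma. \tag{6}$$

Fix $\eta>0$. Kantorovich duality provides $q:\Omega\to\mathbb R$ with $Eq(x)=0$ and
$$E\max_{t\in\Omega}\{\langle y(t),Z\rangle-q(t)\}\le\Gamma+\eta.$$
Let $x_i$ and $Z_i$, $i\le M$, be independent copies of $x$ and $Z$. On the set $\mathcal T=\{t\in\Omega^M:\sum_iq(t_i)\le\eta M\}$, define
$$S_t=\sum_i\langle y^-(t_i),m-x_i\rangle,\qquad G_t=\sum_i\langle y(t_i),Z_i\rangle .$$
The map $y\mapsto y^-$ is a contraction, so the comparison theorem applies. It gives
$$E\max_{\mathcal T}S_t\le C_0E\max_{\mathcal T}G_t\le C_0M(\Gamma+2\eta).$$

On the other hand, $(x_1,\dots,x_M)\in\mathcal T$ with probability tending to one as $M\to\infty$, and $|S_t|/M$ is uniformly bounded. Hence $\liminf_MM^{-1}E\max_{\mathcal T}S_t\ge E\langle y^-,m-x\rangle$. Letting $\eta\to0$ contradicts (6). □

Put $v_1=2C_0^2$ and $v_0=4v_1$. The third lemma uses the second moment method, as in Addario-Berry et al. (2010). It shows that, for subgaussian vectors with constant signs, the mean alone controls the second moment of the likelihood ratio.

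**Lemma 4.4** *Let $g$ have constant signs, be $v_0$-subgaussian with mean $m$, and satisfy $|g|_1\le4\sqrt n$. Let $x\prec g$ be random, and let $0<\epsilon\le c/\sqrt\ell$. Let $\bar P$ be the law of two series drawn independently, given $x$, from $P_{\epsilon x/\sqrt n}$. Then*
$$\log\int\Big(\frac{d\bar P}{dP_0^{\otimes2}}\Big)^2dP_0^{\otimes2}\le C\epsilon^2(|m|^2+\ell).$$

**Proof.** We may assume $g\ge0$. Put $u=|m|^2+\ell$. Extend $g$ to an even function $h$ on the cyclic group $\mathbb Z_{2n}$, vanishing outside $\pm1,\dots,\pm d$. By (4), every weight satisfies
$$|E(Qh)|^2\le C(u+\log\max Q). \tag{7}$$

*Convolution powers.* Let $a=\epsilon h/\sqrt n$, so that $|a|_1\le8\epsilon\le1/2$. Then $\mu=(1-|a|_1)\sum_{j\ge0}a^{*j}$ is a random probability vector on $\mathbb Z_{2n}$. The vector $G=h*\mu\ge0$ satisfies
$$|G|_1\le n^2,\qquad \sum_{j\ge1}a^{*j}\le2\epsilon G/\sqrt n. \tag{8}$$

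Given a weight $Q$, put $p_t=E(Q\mu(t))$, and put $Q_t=Q\mu(t)/p_t$ when $p_t>0$. Then $E(QG)$ is the average, with probabilities $p_t$, of translates of the vectors $E(Q_th)$. Also $\max Q_t\le\max Q/p_t$ and $\sum_tp_t\log(1/p_t)\le\log(2n)$. By convexity, (7) holds for $G$ too, with a larger constant.

*Overlap moments.* Let $G'$ be an independent copy of $G$, and put $M_j=E\langle G,G'\rangle^j$. For $\mathbf i\in\mathbb Z_{2n}^j$, write $G_{\mathbf i}=G(i_1)\cdots G(i_j)$ and $p_{\mathbf i}=EG_{\mathbf i}$. Then $M_j=\sum p_{\mathbf i}^2$ and $\sum p_{\mathbf i}\le n^{2j}$.

Because $G\ge0$, the ratio $Q_{\mathbf i}=G_{\mathbf i}/p_{\mathbf i}$ is a weight whenever $p_{\mathbf i}>0$. It is bounded by $n^{2j}/p_{\mathbf i}$. Therefore
$$M_{j+1}=\sum_{\mathbf i}p_{\mathbf i}^2|E(Q_{\mathbf i}G)|^2\le C\sum_{\mathbf i}p_{\mathbf i}^2\Big(u+\log\frac{n^{2j}}{p_{\mathbf i}}\Big)\le C\{(u+4j\ell)M_j+1\}.$$
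The last step uses $\log(n^{2j}/p)\le4j\ell+n^{-2j}/p$. By induction, $M_j\le\prod_{i=0}^{j-1}C_1(u+i\ell)$ for an absolute constant $C_1\ge1$. Summing the exponential series gives
$$Ee^{\lambda\langle G,G'\rangle}\le(1-C_1\lambda\ell)^{-u/\ell}\le e^{2C_1\lambda u}\qquad\text{for }0\le C_1\lambda\ell\le1/2. \tag{9}$$

*The likelihood.* Let $\beta$ be the even extension of $\epsilon x/\sqrt n$, and let $B$ be the $2n\times2n$ circulant matrix with first row $\beta$. Then $\beta\prec a$, and $B$ has operator norm at most $1/2$. The first $n$ coordinates of a centered Gaussian vector with covariance $I+B$ have law $P_{\epsilon x/\sqrt n}$. Discarding coordinates cannot increase the second moment of a likelihood ratio, so we may use all $2n$ coordinates.

Circulant matrices commute. Diagonalizing them shows that, for two series, the second moment is $E\det(I-BB')^{-1}$, with $B'$ an independent copy of $B$. By (8),
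$$-\log\det(I-BB')=\sum_{j\ge1}\frac{2n}j\langle\beta^{*j},\beta'^{*j}\rangle\le8\epsilon^2\langle G,G'\rangle .$$
Now (9) completes the proof.

In the sequence model, the second moment is at most $Ee^{2\epsilon^2\langle g,g'\rangle}$, and the argument for (9) applies directly to $g$. This lemma is the only part of the lower bound that uses the form of $P_\theta$, which justifies Remark 2.2. □

### 4.3 Consequences of an accurate estimator

Let $\Theta_1,\Theta_2$ be as in Theorem 2.3. Put
$$\Theta=\Theta_1+\Theta_2,\qquad \mathcal H=\sqrt n(\Theta-\Theta),\qquad \mathcal D=\mathcal H+\mathcal H.$$
Theorem 2.2 corresponds to $\Theta_2=\{0\}$.

If $x\prec\sum_iy^{(i)}$, we can split each $x_k$ in proportion to the numbers $|y_k^{(i)}|$. This gives $x=\sum_ix^{(i)}$ with $x^{(i)}\prec y^{(i)}$ and $x^{(i)}\prec x$. So sums of solid classes are solid. Also, each $x\in\mathcal D$ is a sum of eight pieces $x^{(i)}\prec x$, four in $\sqrt n\Theta_1$ and four in $\sqrt n\Theta_2$. In particular $|x|_1\le4\sqrt n$.

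Fix $\rho>2\max_iR_n(\Theta_i)$. By projecting onto a fine finite net, we obtain for each $\Theta_i$ an estimator with finitely many values and root mean square error at most $\rho$. Set
$$\epsilon=c_*/\sqrt\ell,\qquad r=\sqrt n\,\rho/\epsilon,$$
where $c_*$ is a sufficiently small absolute constant. The constants $C$ in this subsection do not depend on $c_*$.

Call a pair $(x,T)$ *aligned* if $x\in\mathcal D$ and if, given $T$, the vector $x$ has constant signs and is $v_0$-subgaussian.

**Lemma 4.5** *Let $(x,T)$ be aligned, and put $m=E(x\mid T)$ and $e=E|m|^2$. Then:*

*(a) $E\|m\|\le Cr(1+e/\ell)^{1/2}$.*

*(b) There is a vector $J$, generated from $(x,T)$, with $E\|x-J\|\le Cr$ and $I(x,T;J)\le C\epsilon^2(e+\ell)$.*

**Proof.** (a) Condition on $T$, and consider one of the eight pieces $x^{(i)}$ together with its estimator $\hat\theta$. Apply Lemma 4.4 with $\epsilon'=\epsilon(1+|m|^2/\ell)^{-1/2}$. For small $c_*$, the second moment of the likelihood ratio is at most 2.

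The zero vector belongs to both classes, so the Cauchy–Schwarz inequality gives $\|E_{\bar P}\hat\theta\|\le\sqrt2\rho$. But $E_{\bar P}\hat\theta$ is within $\rho$ of $\epsilon'E(x^{(i)}\mid T)/\sqrt n$. Summing over the pieces gives $\|m\|\le24r(1+|m|^2/\ell)^{1/2}$. Now average over $T$.

(b) Given $(x,T)$, draw two independent series from $P_{\epsilon x^{(i)}/\sqrt n}$. Let $V,V'$ be the two estimates, multiplied by $\sqrt n/\epsilon$. Both $E\|V-x^{(i)}\|$ and $E\|V'-x^{(i)}\|$ are at most $r$.

The information $I(V;V')$ is at most the relative entropy of the joint law of the two series with respect to the product law $P_0^{\otimes2}$. Relative entropy is convex, and is at most the logarithm of the second moment of the likelihood ratio. Applying Lemma 4.4 given $T$, we get
$$I(V;V')\le C\epsilon^2(e+\ell).$$

Now generate $J_i$ from $V$ alone, using the conditional law of $V'$ given $V$. Data processing gives $I(x,T;J_i)\le I(V;V')$. Also,
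$$E\|x^{(i)}-J_i\|\le E\|x^{(i)}-V\|+E\|V-V'\|\le3r.$$
Do this for the eight pieces, independently given $(x,T)$, and put $J=\sum_iJ_i$. Information is subadditive for conditionally independent observations, so (b) follows. □

**Lemma 4.6** *If $g\in\mathcal H$ has constant signs and is $v_1$-subgaussian, then $E\|g-Eg\|\le C\ell r$.*

**Proof.** Let $g'$ be an independent copy of $g$. The vector $G=g+g'$ lies in $\mathcal D$, has constant signs, and is $2v_1$-subgaussian. Put $j_*=\lceil\log_2n\rceil$.

For $0\le j\le j_*$ we construct aligned pairs $(x_j,T_j)$ such that $x_j\prec G$, and such that $x_j$ is unconditionally centered and $(j+1)v_0$-subgaussian. Write $m_j=E(x_j\mid T_j)$ and $e_j=E|m_j|^2$. Start with $x_0=g-g'$ and $T_0=(g,g')$. Then $m_0=x_0$ and $e_0\le Cd$.

Given $(x_j,T_j)$, take $J$ from Lemma 4.5(b). Apply Lemma 4.2 to $G$ and $J$, with $W=(G,x_j,T_j)$. We obtain $T_{j+1}$, which determines $J$, such that $G$ is $v_0$-subgaussian given $T_{j+1}$ and
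$$I(x_j;T_{j+1})\le C\epsilon^2(e_j+\ell). \tag{10}$$
Define, coordinate by coordinate and with $0/0=0$,
$$x_{j+1}=\frac{E(x_j\mid T_{j+1})}{E(G\mid T_{j+1})}\,G .$$

The multipliers lie in $[-1,1]$, because $x_j\prec G$ and $G$ has constant signs. So $x_{j+1}\prec G$, the new pair is aligned, and $m_{j+1}=E(x_j\mid T_{j+1})$. In particular $x_{j+1}$ is centered. Conditioning on $T_{j+1}$ and then using Jensen's inequality,
$$Ee^{\langle a,x_{j+1}\rangle}\le e^{v_0|a|^2/2}Ee^{\langle a,m_{j+1}\rangle}\le e^{v_0|a|^2/2}Ee^{\langle a,x_j\rangle}.$$
This completes the construction.

Since $T_{j+1}$ determines $J$, we have $E\|x_j-m_{j+1}\|\le2E\|x_j-J\|\le Cr$. Consequently
$$E\|m_j\|\le E\|x_j\|\le E\|m_{j+1}\|+Cr.$$
By (5) and (10), for $j<j_*$ and small $c_*$,
$$e_{j+1}\le C(j+1)\epsilon^2(e_j+\ell)\le(e_j+\ell)/2.$$
Hence $e_{j_*}\le C\ell$, and Lemma 4.5(a) gives $E\|m_{j_*}\|\le Cr$. Summing over $j$ yields $E\|g-Eg\|\le E\|x_0\|\le C\ell r$. □

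**Proposition 4.1** *If $h\in\mathcal H$ takes finitely many values and is centered and 1-subgaussian, then $E\|h\|\le C\ell^2r$. For the supremum loss, $E\|h\|\le Cr$.*

**Proof.** We construct variables $T_j$ given which $h$ is 2-subgaussian, starting with $T_0=h$. Write $m_j=E(h\mid T_j)$ and $e_j=E|m_j|^2$, so that $e_0\le d$.

Apply Lemma 4.3 conditionally on $T_j$. It gives $g_j\prec h$ with conditional mean $m_j$, such that $g_j$ conditionally has constant signs and is $v_1$-subgaussian. The pair $(g_j,T_j)$ is aligned. Lemma 4.6, applied conditionally, gives $E\|g_j-m_j\|\le C\ell r$. Lemma 4.5(b) therefore provides $J$ with
$$E\|m_j-J\|\le C\ell r,\qquad I(T_j;J)\le C\epsilon^2(e_j+\ell).$$

These two properties involve only the joint law of $(T_j,J)$. We may therefore regenerate $J$ from $T_j$ alone. Then $E(h\mid J)=E(m_j\mid J)$ and $I(h;J)\le I(T_j;J)$.

Apply Lemma 4.2 to $h$ and $J$ to obtain $T_{j+1}$. Jensen's inequality gives
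$$E\|m_j\|\le E\|E(h\mid J)\|+2E\|m_j-J\|\le E\|m_{j+1}\|+C\ell r.$$
By (5), $e_{j+1}\le4I(T_j;J)\le(e_j+\ell)/2$. After $j_*$ steps we have $e_{j_*}\le C\ell$. Lemma 4.5(a), applied to $(g_{j_*},T_{j_*})$, gives $E\|m_{j_*}\|\le Cr$. Since $m_0=h$, the first assertion follows.

For the supremum loss, let $J$ record the point of the grid in (G) where $|F_h|$ is largest, together with the sign there. Then $I(h;J)\le\log(14d)\le2\ell$. Refine $J$ to $T$ by Lemma 4.2, and put $m=E(h\mid T)$. We have $E\|h\|\le2E\|m\|$ by (G), and $E|m|^2\le8\ell$ by (5). Lemmas 4.3 and 4.5(a) give $E\|m\|\le Cr$. □

### 4.4 Proof of Theorems 2.2 and 2.3

We may assume $\psi_n(\Theta)>0$. Fix $0<t<\psi_n(\Theta)/2$. The set $H=\{h\in\mathcal H:\|h\|\ge t\sqrt n\}$ is nonempty, compact and symmetric. Consider the continuous payoff
$$e^{-|a|^2}\cosh\langle a,h\rangle,\qquad h\in H,\quad |a|\le\max_H|h|.$$
For larger $|a|$ the payoff is at most 1. By the minimax theorem, one of the following holds.

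(i) Some probability law on $H$ has expected payoff at most 2 for every $a$.

(ii) For some probability law $\nu$, the function $U(z)=\int e^{-|a|^2}\cosh\langle a,z\rangle\,d\nu(a)$ exceeds 2 throughout $H$.

Suppose (ii) holds. The set $\{U\le2\}$ is a closed, symmetric, convex neighborhood of zero. Let $N_0$ be its Minkowski functional. Since $U$ is convex and $U(0)\le1$, we have $N_0(z)\le\max\{1,U(z)\}$. Also $EU(Z)\le1$. So $N=N_0/2$ is a test norm.

If $x\in\Theta-\Theta$ and $N(x)\le n^{-1/2}$, then $U(\sqrt n\,x/2)\le2$. Thus $\sqrt n\,x/2\notin H$, which means that $\|x\|<2t$. This gives $\psi_n(\Theta)\le2t$, a contradiction.

So (i) holds. After discretizing and symmetrizing, we get a symmetric $h\in H$ with finitely many values such that $E\cosh\langle a,h\rangle\le3e^{|a|^2}$ for all $a$. For $0<|a|\le1$, the power series of $\cosh$ gives
$$E\cosh\langle a,h\rangle\le1+|a|^2E\cosh\langle a/|a|,h\rangle\le1+9|a|^2.$$
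Hence $Ee^{\langle a,h\rangle}\le e^{9|a|^2}$ for all $a$, and $h/5\in\mathcal H$ is centered and 1-subgaussian.

Proposition 4.1 gives $t\sqrt n/5\le C\ell^2r$, that is, $t\le C\ell^{5/2}\rho$. For the supremum loss it gives $t\le C\ell^{1/2}\rho$. Now let $t\uparrow\psi_n(\Theta)/2$ and $\rho\downarrow2\max_iR_n(\Theta_i)$. □

### 4.5 Proof of Theorem 2.4

*The test norm.* Let $\mathcal P_j$ be the set of sums of $j$ terms $\pm\cos kw$, with $1\le k\le d$ and repetitions allowed. Let $\Sigma_j$ consist of the functions
$$\sigma=\operatorname{sign}(P)\,\mathbf 1\{|P|\ge t\},\qquad P\in\mathcal P_j,\quad t\in\{1,\dots,j\},$$
for which $\|\sigma\|_2>0$. There are at most $n^{3j}$ of them. Define
$$N_1(x)=\max\Big\{\frac{|x|_\infty}{\sqrt\ell},\ \frac{\|F_x\|_\infty}{\sqrt{d\ell}},\ \sup_{j\ge1}\max_{\sigma\in\Sigma_j}\frac{|\int\sigma F_x|}{\|\sigma\|_2\sqrt{j\ell}}\Big\}.$$
By Bessel's inequality, $\int\sigma F_Z$ has variance at most $\|\sigma\|_2^2$. A union bound and (G) give $EN_1(Z)\le C$. Put $N^*=N_1/EN_1(Z)$.

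*Upper bound.* Let $h\in\sqrt n(\Theta^s-\Theta^s)$ be nonzero with $N^*(h)\le1$, and put $L=|h|_1$. We have $L\le2s|h|_\infty$ and $L\le\sqrt n$. Therefore
$$L\le Cs_*\sqrt\ell,\qquad \|F_h\|_\infty\le C\sqrt\ell\,\min(s_*,\sqrt d)\le C\sqrt{\ell s_*b}. \tag{11}$$

We approximate $F_h$ by Maurey's sampling method (Pisier, 1981), which is used in a similar way by Haviv and Regev (2017). Fix $0<\tau\le L$, and let $j=\lceil CL^2\ell/\tau^2\rceil$ with $C$ large. Draw $j$ lags independently with probabilities $|h_k|/L$, and attach the signs of the $h_k$. By Hoeffding's inequality and (G), some resulting $P\in\mathcal P_j$ satisfies
$$\|F_h-LP/j\|_\infty\le\tau/8.$$

Since $L/j\le\tau/4$, there is an integer $1\le t\le j$ with $\tau/2\le tL/j\le3\tau/4$. Let $\sigma$ correspond to $P$ and $t$, and let $\mu$ be the measure of $\{\sigma\ne0\}$. This set contains $\{|F_h|>\tau\}$, and $\sigma F_h\ge\tau/4$ on it. The third part of $N_1$ gives $\mu\tau/4\le C\sqrt{\mu j\ell}$. Hence
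$$\operatorname{meas}\{|F_h|>\tau\}\le CL^2\ell^2\tau^{-4}\le Cs_*^2\ell^3\tau^{-4}.$$

For $\tau>L$ the level set is empty. Integrating $4\tau^3$ times the bound over $1\le\tau\le\sqrt n$ gives $\|F_h\|_4\le C\ell\sqrt{s_*}$. This settles $p\le4$. For $p>4$, (11) gives
$$\|F_h\|_p\le\|F_h\|_4^{4/p}\|F_h\|_\infty^{1-4/p}\le C\ell\sqrt{s_*}\,b^{1/2-2/p}.$$

*Lower bound.* Let $\beta=1$ if $p\le4$, and $\beta=b$ otherwise. Put $u=\lfloor s_*/\beta\rfloor\ge s_*/(2\beta)$. Divide the first $u\beta^2\le d$ lags into consecutive intervals $I_1,\dots,I_u$ of length $\beta^2$. Divide each interval into $\beta$ cells of length $\beta$.

Choose independent uniform signs $\zeta_1,\dots,\zeta_u$, and independently choose one uniform lag in each cell. Let $h$ equal $\zeta_i/2$ at the chosen lags of $I_i$, and zero elsewhere. Then $h\in\sqrt n\Theta^s$, $h$ is centered, and
$$m=E(h\mid\zeta)=\frac1{2\beta}\sum_i\zeta_i\mathbf 1_{I_i}.$$
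By Hoeffding's lemma, $h$ is $\frac14$-subgaussian given $\zeta$, and $m$ is $\frac14$-subgaussian. So $h$ is 1-subgaussian.

Let $k_i\ge\beta^2/2$ be the midpoint of $I_i$. Then
$$F_m(w)=\frac{\sin(\beta^2w/2)}{2\beta\sin(w/2)}\sum_i\zeta_i\cos k_iw .$$
On $[0,\pi/\beta^2]$ the first factor is at least $\beta/\pi$, and each $\cos^2k_iw$ has average at least $1/3$. Khintchine's inequality gives
$$E\Big|\sum_i\zeta_i\cos k_iw\Big|\ge c\Big(\sum_i\cos^2k_iw\Big)^{1/2}\ge cu^{-1/2}\sum_i\cos^2k_iw.$$
So the average of $E|F_m|$ over this interval is at least $c\beta\sqrt u$. The interval has measure $\beta^{-2}$, and hence
$$E\|F_h\|_p\ge E\|F_m\|_p\ge c\beta^{1-2/p}\sqrt u\ge c\sqrt n\,r_p .$$
Proposition 4.1, with $\Theta_1=\Theta^s$ and $\Theta_2=\{0\}$, now yields $r_p\le C\ell^{5/2}R_n(\Theta^s)$. □
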